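\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rk}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\Nor}{\mathrm N}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\ed}{\mathfrak e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1.}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Efficient estimation in degenerate arbitrage-free factor models}
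\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the loadings of an arbitrage-free factor model with more assets than Brownian factors, from $n$ observations over a fixed horizon. The risk premia and the stochastic volatility are unspecified. Unless the cross-section determines the loadings exactly, the obstacle is the convexity drift, which leverage makes resemble a change of loadings. When the loadings and the convexity terms span the cross-section, we determine the minimax rate for every smoothness $\alpha\in(0,1]$ of the volatility. It is $n^{-\max(1,1/2+\alpha)}$ if an explicit space of cubic martingales identifies the parameter, and $n^{-(1/2+\alpha)}$ otherwise. In the first case we obtain a feasible stable central limit theorem at rate $n^{-1}$ for any c\`adl\`ag volatility, and we show that its variance is the local asymptotic minimax bound for every $\alpha<1/2$. This applies to the two-factor Heath--Jarrow--Morton model with three maturities. Under measurement errors of fixed variance, the minimax rate is $n^{-3/8}$ for $1/4\le\alpha\le1$, in place of the usual $n^{-1/4}$.
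\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and setting}

Term structure models explain many prices by a few factors. This is so in the Heath--Jarrow--Morton (HJM) framework \cite{HJM} and in its versions for electricity forward contracts, see Benth and Koekebakker \cite{BK} and Kiesel \emph{et al.} \cite{KSB}. As soon as more maturities than factors are observed, the spot covariance matrix is singular, and the usual efficiency theory for high-frequency data does not apply.

F\'eron, Gruet and Hoffmann \cite{FGH} meet this situation in the model
\begin{equation}\label{eq:FGH}
X^j_t=X^j_0+\int_0^tb^j_s\,ds+\int_0^te^{-\vt(T_j-s)}\sigma_s\,dB_s+\int_0^t\overline\sigma_s\,d\overline B_s,\qquad j=1,\dots,d,
\end{equation}
observed with mesh $\Delta_n$. For $d=2$ they estimate $\vt$ efficiently at rate $\Delta_n^{1/2}$. For $d=3$ they obtain an error of order $\Delta_n$, by an argument which requires the drift to have smoothness greater than $1/2$. The limit is then a functional of the unknown drift, and there is no lower bound. Now the drift of an arbitrage-free log-price contains the squared volatility. The smoothness condition therefore excludes volatilities driven by a Brownian motion, and \emph{a fortiori} rough volatilities. We ask how accurately the loadings of a degenerate model can be estimated in these cases.

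On a filtered probability space carrying an $r$-dimensional Brownian motion $W$, let
\[
Z_t=\int_0^ta_s\,ds+\int_0^tc_s^{1/2}\,dW_s,\qquad C_t=\int_0^tc_s\,ds .
\]
We consider $d>r$ prices with returns $dF^j_t/F^j_t=(\Lambda_\vt\,dZ_t)^j$, where $\Lambda_\vt$ is a $d\times r$ matrix and $\vt\in\Theta\subset\R^p$. The drift of the returns thus lies in the range of their covariance, as it must if an equivalent local martingale measure exists. The log-prices satisfy
\begin{equation}\label{eq:model}
X_t=X_0+\Lambda_\vt Z_t+H_\vt C_t,\qquad H_\vt v=-\tfrac12\diag(\Lambda_\vt v\Lambda_\vt^\top)\in\R^d .
\end{equation}
We observe $X$ at times $t_i=i\Delta_n$, $i=0,\dots,n$, with $n\Delta_n=T$ fixed. The adapted processes $a$ and $c$ are nuisance parameters, and may depend on $W$ in any way. We require only that $c$ take its values in a known linear space $\cC$ of symmetric matrices, for instance all matrices or the diagonal ones. The arbitrage-free version of \eqref{eq:FGH} is a special case.

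For nondegenerate models, efficiency at rate $\Delta_n^{1/2}$ is well understood: see Genon-Catalot and Jacod \cite{GCJ}, Cl\'ement \emph{et al.} \cite{CDG}, Jacod and Rosenbaum \cite{JR} and, for constant loadings, Li \emph{et al.} \cite{LTT}. With measurement errors the rate becomes $\Delta_n^{1/4}$, see Gloter and Jacod \cite{GJ} and Bibinger \emph{et al.} \cite{BHMR}. Work on singular covariances has mainly concerned their rank, as in Jacod and Podolskij \cite{JPo}, Rei{\ss} and Winkelmann \cite{RW} and Steck \cite{Steck}, or fully parametric hypoelliptic diffusions, as in Gloter and Yoshida \cite{GY}. Schroers \cite{Schroers} studies realised covariations in arbitrage-free term structure models. We know of no optimal rate or efficiency bound for the loadings in \eqref{eq:model}. Three features shape the problem.
\begin{enumerate}
\item A linear combination of log-prices which cancels the factors reveals a linear functional of $C_t$. This is familiar from Markovian HJM models (Ritchken and Sankarasubramanian \cite{RS}) and from leveraged funds (Avellaneda and Zhang \cite{AZ}). But the combination depends on $\vt$, and an error on $\vt$ adds a multiple of $Z_t$ to it.
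\item Because of leverage, the increments of $C$ and $Z$ are themselves correlated. For a volatility of smoothness $\alpha$, this can bias a regression of one on the other by $\Delta_n^{1/2+\alpha}$, a bias which deterministic volatilities do not produce.
\item Leverage also makes returns skewed, whereas an error on $\vt$ does not. For a scalar martingale, the exact relation is that $Z^3-3ZC$ is again a local martingale. Identities of this kind underlie the realised skewness of Neuberger \cite{Neu}, see also Fukasawa and Matsushita \cite{FM}. We use them as martingale estimating functions, in the sense of Bibby and S{\o}rensen \cite{BS}. With several factors only part of $C$ is revealed, and only some of these cubic martingales can be computed.
\end{enumerate}

\subsection{Main results and organisation of the paper}

Our main finding is that the computable cubic martingales decide the optimal rate, and for rough volatility also the optimal variance.

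In Section~\ref{sec:prelim} we construct a preliminary estimator with rate $\Delta_n^{1/2+\alpha}$, and we dispose of the case where there are enough assets to determine $\vt$ exactly. We then assume that the loadings and the convexity terms span $\R^d$. In Section~\ref{sec:rates} we define a $p\times p$ matrix $J(\vt,c)$ by linear algebra on cubic forms. Theorem~\ref{thm:rates} shows that the minimax rate is
\[
\Delta_n^{\max(1,\,1/2+\alpha)}\quad\text{if $J(\vt,c)$ is invertible for every $c$},\qquad\Delta_n^{1/2+\alpha}\quad\text{otherwise.}
\]
In Section~\ref{sec:eff} we construct an estimator such that, in the first case,
\[
\Delta_n^{-1}(\widetilde\vt_n-\vt)\to\Nor\Big(0,\Big(\int_0^TJ(\vt,c_t)\,dt\Big)^{-1}\Big)
\]
stably in law, for every nondegenerate c\`adl\`ag volatility and every square-integrable risk premium (Theorem~\ref{thm:clt}). For $\alpha<1/2$ this variance is optimal, in the local minimax sense around deterministic volatility paths (Theorem~\ref{thm:lam}). The least favourable perturbations are random, and react to the prices within each sampling interval. Section~\ref{sec:vol} deals with the estimation of the volatility. In Section~\ref{sec:noise} we add measurement errors and obtain the minimax rate $\Delta_n^{3/8}$ (Theorem~\ref{thm:noise}).

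Section~\ref{sec:app} treats forward contracts. In the arbitrage-free model \eqref{eq:FGH}, three maturities give the rate $\Delta_n$ with an explicit efficient variance, and four give $\vt$ exactly. A three-factor model shows that both cases of Theorem~\ref{thm:rates} occur. The proofs are in Section~\ref{sec:proofs} and in an appendix.

\section{Construction of the estimators and convergence results}

We write $\Delta=\Delta_n$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. Vectors, matrices and tensors carry the Euclidean norm and inner product, and $\partial_h$ is the derivative with respect to $\vt$ in the direction $h\in\R^p$. The set $\cC_+$ of positive definite elements of $\cC$ is assumed to be nonempty. Let $L_\vt$ be the range of $\Lambda_\vt$, let $\Pi_\vt$ be the orthogonal projection onto $L_\vt^\perp$, and set
\[
E_\vt=L_\vt+H_\vt\,\cC .
\]
The next two assumptions are in force throughout.

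\begin{assumption}\label{asm:load}
The set $\Theta$ is compact. The map $\vt\mapsto\Lambda_\vt$ is smooth near $\Theta$, with values of rank $r$. The ratio $|\Pi_\vt-\Pi_{\vt'}|/|\vt-\vt'|$ is bounded away from zero over distinct $\vt,\vt'\in\Theta$.
\end{assumption}

\begin{assumption}\label{asm:vol}
The process $a$ is progressively measurable, and $c$ is adapted and c\`adl\`ag with values in $\cC$. Almost surely, $\int_0^T|a_t|^2dt<\infty$ and $\inf_{t\le T}\lambda_{\min}(c_t)>0$.
\end{assumption}

For $\alpha\in(0,1]$ and $M>1$, let $\cV_\alpha(M)$ be the class of pairs $(a,c)$, defined on any filtered space, such that $|a_t|\le M$, the spectrum of $c_t$ lies in $[1/M,M]$, and
\[
\E\big[|c_t-c_s|^2\big]\le M^2|t-s|^{2\alpha},\qquad s,t\in[0,T].
\]
We call $r_n$ the \emph{minimax rate at $\vt_0$ over $\cV_\alpha(M)$} if two properties hold. First, for some estimators $\vt_n$, the sequence $r_n^{-1}(\vt_n-\vt)$ is bounded in probability, uniformly over $(a,c)\in\cV_\alpha(M)$ and $\vt$ near $\vt_0$. Second, there is $\eta>0$ such that, for every neighbourhood $U$ of $\vt_0$ and all estimators $\vt_n$,
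\[
\liminf_{n\to\infty}\ \sup_{\vt\in U,\ (a,c)\in\cV_\alpha(M)}\P\big(|\vt_n-\vt|\ge\eta r_n\big)\ge\eta .
\]

\subsection{Preliminary estimation and exact identification}\label{sec:prelim}

Let $\widehat\vt_n$ be a measurable minimiser over $\Theta$ of
\[
\vt'\mapsto\sum_{i\le n/2}\big|\Pi_{\vt'}(\Delta_{2i}X-\Delta_{2i-1}X)\big|^2 .
\]

\begin{prop}\label{prop:prelim}
\begin{enumerate}
\item We have $\widehat\vt_n-\vt=o_\P(\Delta^{1/2})$. Uniformly over $\Theta$ and $\cV_\alpha(M)$, we have $\widehat\vt_n-\vt=O_\P(\Delta^{1/2+\alpha})$.
\item Suppose that $\dim E_{\vt'}$ is constant near $\vt$, and that for every $h\ne0$ the range of $\partial_h\Lambda_\vt$ is not contained in $E_\vt$. With probability tending to one, $\vt$ is then the unique point closest to $\widehat\vt_n$ in the set $\{\vt'\in\Theta:\Delta_iX\in E_{\vt'}\text{ for all }i\}$.
\end{enumerate}
\end{prop}

We now turn to the case $E_\vt=\R^d$, in which the model puts no linear constraint on the increments.

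\subsection{Rate-optimal estimation of $\vt$}\label{sec:rates}

\subsubsection*{The revealed part of the volatility}

Suppose that $E_\vt=\R^d$, which is an open condition. Set
\[
\cN_\vt=\{v\in\cC:H_\vt v\in L_\vt\},
\]
and write $v^{\cN}$ for the orthogonal projection of $v\in\cC$ onto $\cN_\vt$. Each $x\in\R^d$ has a unique decomposition
\begin{equation}\label{eq:dec}
x=\Lambda_\vt z_\vt(x)+H_\vt v_\vt(x),\qquad z_\vt(x)\in\R^r,\quad v_\vt(x)\in\cC\cap\cN_\vt^\perp .
\end{equation}
Since $\cN_\vt$ has constant codimension $d-r$ in $\cC$, the linear maps $z_\vt$ and $v_\vt$ are smooth in $\vt$. At the true parameter,
\begin{equation}\label{eq:reveal}
v_\vt(X_t-X_0)=C_t-C_t^{\cN},\qquad z_\vt(X_t-X_0)=Z'_t:=Z_t+z_\vt(H_\vt C_t^{\cN}).
\end{equation}
The processes $Z'$ and $Z$ differ only by their drifts.

\subsubsection*{Cubic martingales and their information}

For a symmetric $3$-tensor $P$ on $\R^r$, a vector $z$ and a symmetric matrix $v$, set
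\[
P(z,v)=\sum_{j,k,l}P_{jkl}z_jv_{kl},\qquad\psi_P(z,v)=P(z,zz^\top-3v).
\]
We identify $P$ with the cubic form $z\mapsto P(z,zz^\top)$. The function $\psi_P$ depends only on the revealed part of $v\in\cC$ when $P$ belongs to
\[
\cP_\vt=\{P:\ P(z,v)=0\text{ for all }z\in\R^r,\ v\in\cN_\vt\}.
\]
In the terminology of \cite{BCG}, this is the first prolongation of the space of quadratic forms orthogonal to $\cN_\vt$. We call $\vt$ \emph{regular} if it is interior to $\Theta$, if $E_\vt=\R^d$, and if $\dim\cP_{\vt'}$ is constant near $\vt$. This dimension is upper semicontinuous, so regular points are open and dense among the interior points with $E_\vt=\R^d$.

For $h\in\R^p$, define a linear map $K^h_\vt:\R^r\to\cC$ by $K^h_\vt z=v_\vt(\partial_h\Lambda_\vt\,z)$. For a positive definite matrix $c$, let $\langle P,P'\rangle_c=\langle c^{\otimes3}P,P'\rangle$ and $G\sim\Nor(0,c)$. Let $P^h(\vt,c)$ be the unique element of $\cP_\vt$ such that
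\begin{equation}\label{eq:Ph}
2\langle P^h(\vt,c),P\rangle_c=\E\big[P(G,K^h_\vt G)\big]\qquad\text{for all }P\in\cP_\vt .
\end{equation}
It is linear in $h$, and smooth in $(\vt,c)$ at regular points. We define the matrix $J(\vt,c)$ by
\begin{equation}\label{eq:J}
h^\top J(\vt,c)h'=6\langle P^h,P^{h'}\rangle_c=\E\big[\psi_{P^h}(G,c)\,\psi_{P^{h'}}(G,c)\big].
\end{equation}
The last equality is the covariance formula for Hermite polynomials of degree three.

\begin{thm}\label{thm:rates}
Let $\vt_0$ be regular and $\alpha\in(0,1]$. For all sufficiently large $M$, the minimax rate at $\vt_0$ over $\cV_\alpha(M)$ is
\begin{enumerate}
\item $\Delta^{\max(1,\,1/2+\alpha)}$ if $J(\vt_0,c)$ is invertible for every $c\in\cC_+$;
\item $\Delta^{1/2+\alpha}$ if $J(\vt_0,c)$ is singular for some $c\in\cC_+$.
\end{enumerate}
\end{thm}

For $\alpha<1/2$, the gain in case (1) is due to the absence of arbitrage. With an unrestricted drift of smoothness $\alpha$, no estimator is faster than $\Delta^{1/2+\alpha}$, see Remark~\ref{rk:free}.

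\subsection{Efficient estimation of $\vt$}\label{sec:eff}

\subsubsection*{Lower bounds}

Fix a regular $\vt_0$, a deterministic Lipschitz path $c^\circ:[0,T]\to\cC_+$ and $\alpha\in(0,1/2)$. Let $\cU_n(R)$ be the set of models in which $|\vt-\vt_0|\le R\Delta$, $a=0$, and $c$ is an adapted process with $\|c-c^\circ\|_{C^\alpha}\le1/\log n$ almost surely. Here $\|\cdot\|_{C^\alpha}$ is the sum of the supremum norm and the H\"older seminorm. A \emph{loss} is a bounded, continuous, even function $\cL:\R^p\to[0,\infty)$ with convex sublevel sets.

\begin{thm}\label{thm:lam}
Suppose that $I^\circ=\int_0^TJ(\vt_0,c^\circ_t)\,dt$ is invertible. For every loss $\cL$ and every sequence of estimators $\vt_n$,
\[
\sup_{R>0}\ \liminf_{n\to\infty}\ \sup_{\cU_n(R)}\E\big[\cL\big(\Delta^{-1}(\vt_n-\vt)\big)\big]\ \ge\ \int\cL\,d\Nor\big(0,(I^\circ)^{-1}\big).
\]
\end{thm}

\subsubsection*{Construction of an efficient procedure}

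As in \cite{FGH}, we make a one-step correction with weights estimated from past increments. Let $k=\lfloor n^{1/2}\rfloor$ and, for $i>k$,
\[
\widehat c_i(\vt)=\frac1{k\Delta}\sum_{l=i-k}^{i-1}z_\vt(\Delta_lX)\,z_\vt(\Delta_lX)^\top .
\]
Define $\Psi_n(\vt)\in\R^p$ by
\[
h^\top\Psi_n(\vt)=\sum_{i=k+1}^n\psi_{P^h(\vt,\widehat c_i(\vt))}\big(z_\vt(\Delta_iX),v_\vt(\Delta_iX)\big),\qquad h\in\R^p,
\]
and set
\[
\widehat I_n=\nabla\Psi_n(\widehat\vt_n),\qquad\widetilde\vt_n=\widehat\vt_n-\widehat I_n^{-1}\Psi_n(\widehat\vt_n).
\]
If $\widehat\vt_n$ is not regular or one of the matrices involved is singular, we take $\widetilde\vt_n=\widehat\vt_n$. Neither $\alpha$ nor $M$ enters the construction.

\begin{thm}\label{thm:clt}
\begin{enumerate}
\item Suppose that $\vt$ is regular and that $I=\int_0^TJ(\vt,c_t)\,dt$ is almost surely invertible. Then $\widehat I_n\to I$ in probability and
\[
\Delta^{-1}(\widetilde\vt_n-\vt)\to\Nor(0,I^{-1})
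\]
stably in law, the limit being centred Gaussian with covariance $I^{-1}$ conditionally on $\mathcal F_T$.
\item In the setting of Theorem~\ref{thm:lam}, for every $R>0$ and every loss $\cL$,
\[
\lim_{n\to\infty}\ \sup_{\cU_n(R)}\E\big[\cL\big(\Delta^{-1}(\widetilde\vt_n-\vt)\big)\big]=\int\cL\,d\Nor\big(0,(I^\circ)^{-1}\big).
\]
\end{enumerate}
\end{thm}

\subsection{Estimation of the volatility}\label{sec:vol}

The next result follows at once from \eqref{eq:reveal}, Proposition~\ref{prop:prelim} and Theorem~\ref{thm:clt}, because $|v_{\vt'}(x)-v_\vt(x)|=O(|\vt'-\vt||x|)$ near a regular point.

\begin{cor}\label{cor:vol}
Let $\vt$ be regular. If $(a,c)\in\cV_\alpha(M)$, then for any deterministic indices $i=i_n$,
\[
\Delta^{-1}v_{\widehat\vt_n}(\Delta_iX)=c_{t_i}-c_{t_i}^{\cN}+O_\P(\Delta^\alpha).
\]
Under the hypotheses of Theorem~\ref{thm:clt}\,(1), $\max_i\big|v_{\widetilde\vt_n}(X_{t_i}-X_0)-(C_{t_i}-C_{t_i}^{\cN})\big|=O_\P(\Delta)$.
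\end{cor}

\subsection{Rate-optimal estimation under measurement errors}\label{sec:noise}

Measurement errors are put forward in \cite{FGH} as a possible cause of the discrepancies found on real data. Suppose that we observe $Y_i=X_{t_i}+e_i$, where the $e_i$ are independent $\Nor(0,\tau^2\mathrm{Id})$ vectors, independent of the price model, and $\tau>0$ is fixed and known.

We use pre-averaging \cite{JLMPV} on two scales. The finer one serves to remove the convexity term, and the coarser one to find $L_\vt$. Let $k=\lfloor n^{1/2}\rfloor$ and $m=\lfloor n^{1/4}\rfloor$. For $0\le b<\lfloor n/(mk)\rfloor$, set
\[
g^j_i=\cos\Big(\frac{\pi(i-jk)}{2k}\Big)\ind_{|i-jk|<k},\qquad\gamma^b_j=\sin\Big(\frac{\pi(j-bm)}{m}\Big)\ind_{0<j-bm<m},\qquad f^b_i=\sum_j\gamma^b_j(g^j_i)^2 .
\]
For a sequence $g$, write $Y(g)=\sum_ig_i(Y_i-Y_{i-1})$ and $s(g)=\tau^2\sum_i(g_{i+1}-g_i)^2$. With squares and subtraction taken componentwise, let
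\[
R_b=Y(f^b)+\tfrac12\sum_j\gamma^b_j\big(Y(g^j)^2-s(g^j)\big),
\]
and let $\check\vt_n$ minimise $\vt'\mapsto\sum_b|\Pi_{\vt'}R_b|^2$ over $\Theta$.

\begin{thm}\label{thm:noise}
Uniformly over $\Theta$ and $\cV_\alpha(M)$, we have $\check\vt_n-\vt=O_\P(\Delta^{3/8}+\Delta^{1/4+\alpha/2})$. If $\vt_0$ is interior to $\Theta$, $E_{\vt_0}=\R^d$, $\alpha\in[1/4,1]$ and $M$ is large enough, then the minimax rate at $\vt_0$ over $\cV_\alpha(M)$ from the data $(Y_i)$ is $\Delta^{3/8}$.
\end{thm}

We have not determined the minimax rate under measurement errors when $\alpha<1/4$.

\section{Application to forward contracts}\label{sec:app}

Let $T_1<\dots<T_d$, let $\Theta$ be a compact interval of $(0,\infty)$, and set $x_j=e^{-\vt T_j}$. Products of vectors are componentwise. Recall that a nonzero function $\sum_lp_l(t)e^{-\beta_lt}$, with distinct real $\beta_l$ and real polynomials $p_l$, has fewer than $\sum_l(1+\deg p_l)$ real zeros. This gives all the linear independence properties used below. In particular $\vt\mapsto\Pi_\vt$ is an injective immersion in both examples, so that Assumption~\ref{asm:load} holds.

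\subsection{The two-factor model}

For \eqref{eq:FGH}, the columns of $\Lambda_\vt$ are $x$ and $\ind$, and $c^{11}_t=e^{2\vt t}\sigma_t^2$. We take for $\cC$ either the diagonal matrices, as in \cite{FGH}, or all symmetric matrices, which allows an unknown stochastic correlation. In both cases $E_\vt=\mathrm{Span}(\ind,x,x^2)$.

\subsubsection*{The case $d\ge4$}
Here $\partial_\vt x\notin E_\vt$. By Proposition~\ref{prop:prelim}\,(2), $\vt$ is recovered exactly with probability tending to one.

\subsubsection*{The case $d=3$}
Here $E_\vt=\R^3$ and $\cN_\vt=\{v\in\cC:v^{11}=0\}$, so every interior point is regular. The only nonzero entry of $v_\vt(y)$ is
\[
v^{11}_\vt(y)=-2\sum_{j=1}^3\frac{y_j}{\prod_{l\ne j}(x_j-x_l)} .
\]
Since $\partial_\vt x=\vt^{-1}x\log x$, the mean value theorem for divided differences gives
\[
k_\vt:=v^{11}_\vt(\partial_\vt x)=-\vt^{-1}e^{\vt\overline T}\quad\text{for some }\overline T\in(T_1,T_3).
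\]
The space $\cP_\vt$ is spanned by $z_1^3$ in the correlated case, and by $z_1^3$ and $z_1^2z_2$ in the diagonal case. For $c\in\cC_+$ and $h=1$, the solution of \eqref{eq:Ph} is $k_\vt z_1^3/(2(c^{11})^2)$ in both cases. Hence $J(\vt,c)=3k_\vt^2/(2c^{11})>0$. The minimax rate is $\Delta^{\max(1,1/2+\alpha)}$, and the variance in Theorems~\ref{thm:lam} and~\ref{thm:clt} is
\[
V^{\mathrm{opt}}_\vt(\sigma)=\frac{2}{3k_\vt^2}\Big(\int_0^T\frac{e^{-2\vt t}}{\sigma_t^2}\,dt\Big)^{-1}.
\]
It does not involve $\overline\sigma$, and knowing that the factors are uncorrelated does not reduce it. By Corollary~\ref{cor:vol}, $\sigma_t^2$ is estimated at rate $\Delta^\alpha$. The rate obtained in \cite{FGH} from two maturities is $\Delta^{\alpha/(2\alpha+1)}$.

\subsection{A three-factor model}

Let the columns of $\Lambda_\vt$ be $x$, $y$ and $\ind$, where $y_j=e^{-\beta T_j}$ with $\beta>0$ known. Suppose that $\Theta$ avoids $\beta/2$, $\beta$ and $2\beta$, and let $\cC$ consist of all symmetric matrices. Then $E_\vt$ is spanned by $\ind,x,y,x^2,xy,y^2$. For $d\ge7$, identification is exact.

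\subsubsection*{The case $d=6$}
The space $\cN_\vt$ consists of the matrices whose upper left $2\times2$ block vanishes, and $\cP_\vt$ of all cubic forms in $(z_1,z_2)$. We have $K^1_\vt z=z_1A$, where $A\neq0$ is supported on that block. The right-hand side of \eqref{eq:Ph} is the inner product of $P$ with the cubic form $(c\lambda)_1\,\lambda^\top A\lambda$, which does not vanish identically on $\{\lambda_3=0\}$. So $J>0$, and the minimax rate is $\Delta^{\max(1,1/2+\alpha)}$.

\subsubsection*{The case $d=4$}
Let $\mathbf w$ span $L_\vt^\perp$; none of its entries is zero. Then $\cN_\vt$ is the orthogonal complement of $Q=\Lambda_\vt^\top\diag(\mathbf w)\Lambda_\vt$, whose last row and column vanish. The rank of $Q$ is two. Otherwise some nonzero $f\in\mathrm{Span}(x,y)$ would satisfy $f\mathbf w\in L_\vt^\perp$, and $f$ would be constant. All partial derivatives of a form in $\cP_\vt$ are multiples of $Q$. A nonzero cubic form with proportional partial derivatives is a multiple of the cube of a linear form, and its derivatives have rank at most one. Thus $\cP_\vt=\{0\}$ and $J=0$, and the minimax rate is only $\Delta^{1/2+\alpha}$.

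\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries: localisation}\label{sec:loc}

By localisation \cite[Section 4.4.1]{JP}, we may assume that the spectrum of $c_t$ lies in $[1/M,M]$ and that $\int_0^T|a_t|^2dt\le M^2T$. These bounds already hold in $\cV_\alpha(M)$. By Girsanov's theorem, the drift of $Z$, or that of $Z'$, can then be removed by a change of measure. The density and its inverse have uniformly bounded moments of every order. This change preserves stable convergence, as well as uniform $O_\P$ and $o_\P$ statements. The symbol $\lesssim$ denotes an inequality up to a constant independent of $n$.

\begin{lem}\label{lem:pca}
Let $S=\Lambda_\vt A\Lambda_\vt^\top+D$ with $A$ positive definite. If $\vt^*$ minimises $\vt'\mapsto\tr(\Pi_{\vt'}S)$ over $\Theta$, then $|\vt^*-\vt|\lesssim|D|/\lambda_{\min}(A)$.
\end{lem}

\begin{proof}
The two projections have the same rank, so $|\Pi_{\vt^*}-\Pi_\vt|^2=2|\Pi_{\vt^*}(\mathrm{Id}-\Pi_\vt)|^2\lesssim|\Pi_{\vt^*}\Lambda_\vt|^2$. By minimality,
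\[
\lambda_{\min}(A)\,|\Pi_{\vt^*}\Lambda_\vt|^2\le\tr(\Pi_{\vt^*}\Lambda_\vt A\Lambda_\vt^\top)\le\tr\big((\Pi_\vt-\Pi_{\vt^*})D\big)\le|\Pi_{\vt^*}-\Pi_\vt|\,|D| .
\]
We conclude by Assumption~\ref{asm:load}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prelim}}

Set $U_i=\Delta_{2i}Z-\Delta_{2i-1}Z$ and $V_i=\Delta_{2i}C-\Delta_{2i-1}C$. Then $A_n=\sum_iU_iU_i^\top=C_T+O_\P(\Delta^{1/2})$, and
\[
\sum_i|V_i|^2\le\Delta\omega_n^2,\qquad\omega_n^2=\int_\Delta^T|c_t-c_{t-\Delta}|^2dt .
\]
Apply Lemma~\ref{lem:pca} to $S=\sum_i(\Lambda_\vt U_i+H_\vt V_i)(\Lambda_\vt U_i+H_\vt V_i)^\top$ with $A=A_n$. By the Cauchy--Schwarz inequality, $|\widehat\vt_n-\vt|\le O_\P(1)\Delta^{1/2}\omega_n$. We have $\omega_n\to0$ almost surely, and $\omega_n=O_\P(\Delta^\alpha)$ uniformly over $\cV_\alpha(M)$. This proves (1).

For (2), let $\Pi'$ be the orthogonal projection onto $E_{\vt'}^\perp$, which is smooth in $\vt'$ near $\vt$. It annihilates $\Lambda_{\vt'}$ and $H_{\vt'}\cC$. For $\vt'$ in a small ball around $\vt$, we therefore have $|\Pi'\Lambda_\vt|\gtrsim|\vt'-\vt|$, and $|\Pi'H_\vt v|\lesssim|\vt'-\vt||v|$ for $v\in\cC$. If all increments lie in $E_{\vt'}$, then $\Pi'\Lambda_\vt U_i=-\Pi'H_\vt V_i$ for all $i$, whence
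\[
\lambda_{\min}(A_n)|\vt'-\vt|^2\lesssim\Delta\omega_n^2|\vt'-\vt|^2 .
\]
With probability tending to one, $\vt$ is thus the only such point in the ball. Since $\widehat\vt_n$ is consistent, (2) follows.

\subsection{Construction of the least favourable models}\label{sec:constr}

Fix $\vt_0$ with $E_{\vt_0}=\R^d$ and write $\Lambda,H,\cN,\cP$ for the objects at $\vt_0$. Let $\ve=\Delta^\gamma$ with $\gamma\in(0,1]$. On each sampling interval we shall perturb the volatility by a random amount of order $\ve$. We prescribe the cumulants of the resulting increment, with an error $o(1/n)$ in total variation. All estimates in this section are uniform over the sampling intervals.

\subsubsection*{Laws with prescribed cumulants}

For a polynomial $\kappa$ on a Euclidean space with $\kappa(0)=0$, let $\kappa_{\le2}$ and $\kappa_{>2}$ be its parts of degree at most two and at least three. A family of such polynomials, indexed by $n$, is called \emph{tame} if the degrees and the coefficients are bounded, the quadratic parts are uniformly positive definite, and the coefficients of $\kappa_{>2}$ are $O(\ve)$.

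Fix an integer $j_0>1/\gamma$, so that $j_0\ge2$ and $\ve^{j_0}=o(1/n)$. Let $\varphi_\kappa$ be the Gaussian density with Laplace transform $\exp(\kappa_{\le2})$. Define the Edgeworth density and its Laplace transform by
\[
\ed_\kappa=\sum_{j<j_0}\frac{\kappa_{>2}(-\nabla)^j}{j!}\,\varphi_\kappa,\qquad\widehat\ed_\kappa=e^{\kappa_{\le2}}\sum_{j<j_0}\frac{\kappa_{>2}^j}{j!} .
\]
Then $\ed_\kappa/\varphi_\kappa-1$ is a polynomial of bounded degree with coefficients $O(\ve)$. For large $n$, $\ed_\kappa$ is thus positive on the centred ball of radius $\log n$. Let $Q_\kappa$ be its normalised restriction to this ball. By Gaussian tail bounds, $\|Q_\kappa-\ed_\kappa\|_{L^1}=O(n^{-2})$. An invertible affine map $x\mapsto Ax+b$ sends $\ed_\kappa$ to $\ed_{\kappa'}$ with $\kappa'=\langle b,\cdot\rangle+\kappa\circ A^*$, as the Laplace transform shows. The next two lemmas are proved in the appendix.

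\begin{lem}\label{lem:ratio}
Let $\kappa,\kappa'$ be tame, and suppose that $D=\kappa'-\kappa$ has coefficients $O(\Delta^{1/2})$. Uniformly on the ball of radius $\log n$,
\[
\frac{dQ_{\kappa'}}{dQ_\kappa}=1+\frac{D(-\nabla)\varphi_\kappa}{\varphi_\kappa}+o(\Delta^{1/2}).
\]
In particular, the $\chi^2$-divergence of $Q_{\kappa'}$ from $Q_\kappa$ is $O(\Delta)$.
\end{lem}

Let $q(\lambda)$ be the orthogonal projection of $\lambda\lambda^\top$ onto $\cC$. If $z$ is the increment of a continuous martingale whose bounded bracket increases by $c+\ve\xi$, then $\E\exp\big(\lambda^\top z-\frac\ve2\langle q(\lambda),\xi\rangle\big)=\exp(\frac12\lambda^\top c\lambda)$. The following lemma says that, to the accuracy we need, these Wald identities are the only constraint on the law of $(z,\xi)$.

\begin{lem}\label{lem:real}
Let $c',c''$ lie in a fixed compact subset of $\cC_+$, and set $c=c'+c''$. Let $\kappa$ be tame on $\R^r\times\cC$, with no linear term. Suppose that its quadratic part is within a sufficiently small fixed distance of $\frac12\lambda^\top c\lambda+\frac12|\mu|^2$, and that
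\[
\kappa\big(\lambda,-\tfrac\ve2q(\lambda)\big)=\tfrac12\lambda^\top c\lambda\qquad\text{for all }\lambda\in\R^r .
\]
For large $n$ there is a random pair $(G,\xi)$ in $\R^r\times\cC$, with $G\sim\Nor(0,c')$, $|\xi|\le\log n$ and $\E|\xi|^2\lesssim1$, having the following property. If $z$ has conditional law $\Nor(G,c''+\ve\xi)$ given $(G,\xi)$, then the law of $(z,\xi)$ is within $o(1/n)$ of $\ed_\kappa$ in total variation.
\end{lem}

\subsubsection*{Embedding in continuous time}

Let $c^\circ$ be as in Section~\ref{sec:eff}. Denote by $\Delta c_i'$ and $\Delta c_i''$ its integrals over the two halves of $[t_{i-1},t_i]$, and set $c_i=c_i'+c_i''$. Fix a smooth function $\chi\ge0$ with support in $(1/2,1)$ and integral one. For each $i$, take a law of $(G_i,\xi_i)$ given by Lemma~\ref{lem:real}.

Let $a=0$ and, on $[t_{i-1},t_i]$,
\begin{equation}\label{eq:embed}
c_t=c^\circ_t+\ve\,\xi_i\,\chi\big((t-t_{i-1})/\Delta\big).
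\end{equation}
Here $\Delta^{1/2}G_i$ is the increment of $Z$ over the first half of the interval, where $c=c^\circ$. At the midpoint, $\xi_i$ is drawn from its conditional law given $G_i$, using an independent uniform variable. The process $c$ is adapted and continuous, and it takes values in $\cC_+$ for large $n$. We have
\[
\Delta_iZ=\Delta^{1/2}z_i,\qquad\Delta_iC=\Delta(c_i+\ve\xi_i),
\]
where the pairs $(z_i,\xi_i)$ are independent and distributed as in Lemma~\ref{lem:real}. If $s$ and $t$ lie in the $i$th and $j$th intervals, then
\begin{equation}\label{eq:holder}
|(c-c^\circ)_t-(c-c^\circ)_s|\lesssim\ve(|\xi_i|+|\xi_j|)\min(1,|t-s|/\Delta).
\end{equation}
For $\gamma>\alpha$, it follows that $\|c-c^\circ\|_{C^\alpha}\le1/\log n$ for large $n$. For $\gamma=\alpha$, it follows that $(0,c)\in\cV_\alpha(M)$ for large $M$ and $n$.

\subsubsection*{The least favourable direction}

We drop the index $i$ and write $c$ for $c_i$. To a linear map $K:\R^r\to\cC$ we associate the cubic form $\Gamma_K(\lambda)=\langle Kc\lambda,q(\lambda)\rangle$. Then $\langle P,\Gamma_K\rangle=\E[P(G,KG)]$ for $G\sim\Nor(0,c)$. As $K$ ranges over the maps with values in $\cN$, $\Gamma_K$ ranges over the span of the forms $(z^\top\lambda)(\lambda^\top v\lambda)$, with $z\in\R^r$ and $v\in\cN$. This span is $\cP^\perp$.

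By \eqref{eq:Ph}, $2c^{\otimes3}P^u(\vt_0,c)-\Gamma_{K^u_{\vt_0}}$ belongs to $\cP^\perp$ for each $u\in\R^p$. We can therefore add to $K^u_{\vt_0}$ a map with values in $\cN$ and obtain a map $K^u$ such that
\begin{equation}\label{eq:Gamma}
\Gamma^u:=\Gamma_{K^u}=2c^{\otimes3}P^u(\vt_0,c).
\end{equation}
Using a fixed linear right inverse of $Kc\mapsto\Gamma_K$, we make $K^u$ linear in $u$, with $|K^u|\lesssim|u|$.

\subsubsection*{The effect of a change of parameter}

Let $\vt=\vt_0+\ve\Delta^{1/2}u$ with $|u|\le1$. Since $H\cN\subset L_{\vt_0}$, we have $\partial_u\Lambda=HK^u+\Lambda B^u$ for a matrix $B^u=O(|u|)$. Under $\vt$, Taylor's formula gives
\begin{align*}
\Delta_iX&=\Delta^{1/2}\Lambda_\vt z+\Delta H_\vt(c+\ve\xi)\\
&=\Delta^{1/2}\Lambda(z+\ve\Delta^{1/2}B^uz)+\Delta H\big(c+\ve(\xi+K^uz)\big)+\varrho,
\end{align*}
where $\varrho$ is affine in $(z,\xi)$ with coefficients $O(\ve\Delta^{3/2}|u|)$. Decomposing $\varrho$ by \eqref{eq:dec} at $\vt_0$, we obtain
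\begin{equation}\label{eq:aug}
\Delta_iX=\Delta^{1/2}\Lambda\widetilde z+\Delta H(c+\ve\widetilde\xi\,),
\end{equation}
where $(\widetilde z,\widetilde\xi\,)$ is the image of $(z,\xi+K^uz)$ under an affine map within $O(\Delta^{1/2}|u|)$ of the identity. The function of $(\widetilde z,\widetilde\xi\,)$ in \eqref{eq:aug} does not depend on $u$. Taking $X_0=0$, it thus suffices to prove lower bounds when the pairs $(\widetilde z_i,\widetilde\xi_i)$ are observed.

Set $\lambda'=\lambda+(K^u)^*\mu$. We say that a tame polynomial $\kappa$ is \emph{admissible at $u$} if it has no linear term and
\begin{equation}\label{eq:adm}
\kappa(\lambda,\mu)=\tfrac12\lambda'^\top c\lambda'\qquad\text{whenever}\quad\mu=-\tfrac\ve2q(\lambda').
\end{equation}
Suppose moreover that $u$ is small and that the quadratic part of $\kappa$ is close to $\frac12\lambda^\top c\lambda+\frac12|\mu|^2$. Then Lemma~\ref{lem:real} applies to $(\lambda,\mu)\mapsto\kappa(\lambda-(K^u)^*\mu,\mu)$, and makes the law of $(z,\xi+K^uz)$ close to $\ed_\kappa$. We have proved the following.

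\begin{itemize}
\item[($*$)] There is a model \eqref{eq:embed} with parameter $\vt_0+\ve\Delta^{1/2}u$ in which $(\widetilde z,\widetilde\xi\,)$ has a law within $o(1/n)$ of $Q_{\widetilde\kappa}$ in total variation, where $\widetilde\kappa$ is tame and $\widetilde\kappa-\kappa$ has coefficients $O(\Delta^{1/2}|u|)$.
\end{itemize}

By independence, the law of all $n$ pairs is then within $o(1)$ of the product of the $Q_{\widetilde\kappa}$. Our first admissible polynomial is
\begin{equation}\label{eq:kappaA}
\kappa_u(\lambda,\mu)=\tfrac12\lambda^\top c\lambda+\tfrac12|\mu|^2-\tfrac\ve2\Gamma^u(\lambda')-\tfrac{\ve^2}8\Big(|q(\lambda')|^2+\big|c^{1/2}(K^u)^*q(\lambda')\big|^2\Big).
\end{equation}
To check \eqref{eq:adm}, substitute $\mu=-\frac\ve2q(\lambda')$ and $\lambda=\lambda'+\frac\ve2(K^u)^*q(\lambda')$ in the first two terms, and use $\lambda'^\top c\,(K^u)^*q(\lambda')=\Gamma^u(\lambda')$. Coefficientwise, we have
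\begin{equation}\label{eq:diff}
\widetilde\kappa_u-\kappa_0=-\tfrac\ve2\Gamma^u(\lambda)+O\big(\ve|u|^2+\ve^2|u|+\Delta^{1/2}|u|\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lam}}

Choose $\gamma\in(\alpha,1/2)$. For fixed $h\in\R^p$ take $u=h\Delta^{1/2}/\ve$, which tends to zero. Statement ($*$), applied to \eqref{eq:kappaA} on each interval, gives a model with parameter $\vt_0+\Delta h$. It belongs to $\cU_n(R)$ for $R\ge|h|$ and large $n$. By \eqref{eq:diff},
\[
\widetilde\kappa_u-\kappa_0=-\tfrac12\Delta^{1/2}\Gamma^h(\lambda)+o(\Delta^{1/2}).
\]
The density $\varphi_{\kappa_0}$ is that of $\Nor(0,c_i)\otimes\Nor(0,\mathrm{Id})$. By \eqref{eq:Gamma} and Rodrigues' formula,
\[
-\tfrac12\,\Gamma^h(-\nabla_z)\varphi_{\kappa_0}/\varphi_{\kappa_0}=-\psi_{P^h(\vt_0,c_i)}(z,c_i)=:S_i^h .
\]
Lemma~\ref{lem:ratio} shows that the likelihood ratio $dQ_{\widetilde\kappa_u}/dQ_{\kappa_0}$ on the $i$th interval is $1+\Delta^{1/2}S^h_i+\rho_i$, with $\E\rho_i^2=o(\Delta)$ under $Q_{\kappa_0}$. It also shows that this ratio tends to one uniformly.

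The measure $Q_{\kappa_0}$ is symmetric and $S^h_i$ is odd, so $S_i^h$ is centred, and hence so is $\rho_i$. By independence, $\sum_i\rho_i\to0$ in $L^2$. The variables $S^h_i$ are linear in $h$ and have bounded fourth moments. By \eqref{eq:J}, $\E(S_i^h)^2=h^\top J(\vt_0,c_i)h+o(1)$. Expanding the logarithm, we find that the log-likelihood ratio of the product measures is
\[
\Delta^{1/2}\sum_{i=1}^nS^h_i-\tfrac12h^\top I^\circ h+o_\P(1),
\]
and its first term converges in law to $\Nor(0,h^\top I^\circ h)$. These product experiments are therefore locally asymptotically normal, with information $I^\circ$.

The H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} states that, in such experiments, the supremum over finite sets of values of $h$ of the lower limit of the maximal risk is at least $\int\cL\,d\Nor(0,(I^\circ)^{-1})$. For each $h$, the law in our model differs from the product measure by $o(1)$ in total variation. Since $\cL$ is bounded, the theorem follows.

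\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:proofclt}

Let $\overline c_i$ be the mean of $c$ over $[t_{i-k-1},t_{i-1}]$. Steps 1 to 3 hold along any sequence of models which satisfy the bounds of Section~\ref{sec:loc}, whose parameters stay in a compact set of regular points, and for which
\begin{equation}\label{eq:mod}
\sum_{i>k}\Big(\Delta|\overline c_i-c_{t_{i-1}}|+\int_{t_{i-1}}^{t_i}|c_s-c_{t_{i-1}}|\,ds\Big)\to0\quad\text{in probability.}
\end{equation}
This covers a fixed c\`adl\`ag volatility, by dominated convergence, and any sequence in $\cV_\alpha(M)$. In Steps 1 to 4 we change the measure so that $Z'$ is a martingale, and we still write $W$ for its driving Brownian motion. Set
\[
z_i=\Delta_iZ',\qquad G_i=\Delta^{-1/2}c_{t_{i-1}}^{1/2}\Delta_iW,\qquad\overline P{}^h_i=P^h(\vt,c_{t_{i-1}}).
\]

\step{1} We first control the weights. By the Burkholder--Davis--Gundy inequality, $\E|\widehat c_i(\vt)-\overline c_i|^6\lesssim k^{-3}=o(1/n)$. With probability tending to one, all the $\widehat c_i(\vt)$ thus have their spectrum in $[1/(2M),2M]$. We have $|\Delta_lX|\lesssim|z_l|+\Delta$. On that event, the maps $\vt'\mapsto\widehat c_i(\vt')$ therefore have bounded derivatives and remain uniformly positive definite on a ball $\mathcal B$ of fixed radius around $\vt$. The weights and their first two derivatives are bounded on $\mathcal B$, and
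\begin{equation}\label{eq:second}
\sup_{\mathcal B}|\nabla^2\Psi_n|\lesssim\sum_i\big(|\Delta_iX|^2+|\Delta_iX|^3\big)=O_\P(1).
\end{equation}

Let $P^h_i=P^h(\vt,\widehat c_i(\vt))$ if $i>k$ and the spectrum of $\widehat c_i(\vt)$ lies in $[1/(2M),2M]$. Let $P_i^h=0$ otherwise. These tensors belong to $\cP_\vt$, are bounded and are $\mathcal F_{t_{i-1}}$-measurable. By \eqref{eq:reveal}, with probability tending to one,
\begin{equation}\label{eq:Psi}
h^\top\Psi_n(\vt)=\sum_i\psi_{P_i^h}(z_i,\Delta_iC).
\end{equation}
From \eqref{eq:mod}, the bounds on $c$ and the Burkholder--Davis--Gundy inequality, we obtain
\begin{equation}\label{eq:negl}
\Delta\sum_i\E\Big[|P^h_i-\overline P{}^h_i|^4+|\Delta^{-1/2}z_i-G_i|^4+|\Delta^{-1}\Delta_iC-c_{t_{i-1}}|^4\Big]\to0 .
\end{equation}

\step{2} We show that $\nabla\Psi_n(\vt)-I\to0$ in probability. Differentiating \eqref{eq:dec} and applying $v_\vt$ gives
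\[
\partial_{h'}v_\vt(x)=-K^{h'}_\vt z_\vt(x)-v_\vt\big((\partial_{h'}H_\vt)v_\vt(x)\big)\quad\text{modulo }\cN_\vt .
\]
The weights annihilate $\cN_\vt$, and $|v_\vt(\Delta_iX)|\lesssim\Delta$. In the derivative of the $i$th summand of $\Psi_n$, the terms which do not come from $K^{h'}_\vt$ are thus $O(|\Delta_iX|^3+\Delta|\Delta_iX|)$. Using \eqref{eq:negl}, we get
\[
h^\top\partial_{h'}\Psi_n(\vt)=3\sum_iP^h_i(z_i,K^{h'}_\vt z_i)+O_\P(\Delta^{1/2})=3\Delta\sum_i\overline P{}^h_i(G_i,K^{h'}_\vt G_i)+o_\P(1).
\]
By \eqref{eq:Ph} and \eqref{eq:J}, the conditional mean of $3\overline P{}^h_i(G_i,K^{h'}_\vt G_i)$ is $h^\top J(\vt,c_{t_{i-1}})h'$. Its conditional variance is bounded, and the claim follows from \eqref{eq:mod}.

By \eqref{eq:second} and Proposition~\ref{prop:prelim}, we deduce that $\widehat I_n-I\to0$ in probability. A Taylor expansion of $\Psi_n$ at $\widehat\vt_n$ gives, when $\widehat I_n$ is invertible,
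\begin{equation}\label{eq:newton}
\widehat I_n(\widetilde\vt_n-\vt)=-\Psi_n(\vt)+O_\P(|\widehat\vt_n-\vt|^2)=-\Psi_n(\vt)+o_\P(\Delta).
\end{equation}

\step{3} Write $U_s=Z'_s-Z'_{t_{i-1}}$ and $V_s=C_s-C_{t_{i-1}}$. For a bounded $\mathcal F_{t_{i-1}}$-measurable tensor $P$, It\^o's formula gives
\[
\psi_P(z_i,\Delta_iC)=3\int_{t_{i-1}}^{t_i}P(dZ'_s,U_sU_s^\top-V_s).
\]
The summands in \eqref{eq:Psi} are therefore exact martingale differences, whatever the dependence between $c$ and $W$. So are the variables $\Delta^{3/2}\psi_{\overline P{}^h_i}(G_i,c_{t_{i-1}})$. By H\"older's inequality and \eqref{eq:negl}, the second moments of their differences sum to $o(\Delta^2)$. By orthogonality,
\begin{equation}\label{eq:lin}
\Delta^{-1}\sum_i\psi_{P^h_i}(z_i,\Delta_iC)=\Delta^{1/2}\sum_i\psi_{\overline P{}^h_i}(G_i,c_{t_{i-1}})+o_\P(1).
\end{equation}
In particular $\Psi_n(\vt)=O_\P(\Delta)$.

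\step{4} Consider a fixed model. The summands $\Delta^{1/2}\psi_{\overline P{}^h_i}(G_i,c_{t_{i-1}})$ are conditionally centred, with conditional variance $\Delta h^\top J(\vt,c_{t_{i-1}})h$ and fourth moment $O(\Delta^2)$. As Hermite polynomials of degree three, they are conditionally orthogonal to $\Delta_iW$. As stochastic integrals with respect to $W$, they are conditionally orthogonal to the increments of any bounded martingale orthogonal to $W$. These are the hypotheses of Jacod's stable limit theorem \cite[Theorem IX.7.28]{JS}. Hence $\Delta^{-1}\Psi_n(\vt)\to\Nor(0,I)$ stably in law. This convergence and the conclusions of Step 2 remain true when the change of measure and the localisation are undone. Assertion (1) follows from \eqref{eq:newton}.

\step{5} For (2), take any sequence of models in $\cU_n(R)$ and work under the original measures, for which $Z$ is a martingale. For large $M$ and $n$ these models lie in $\cV_\alpha(M)$, so \eqref{eq:Psi} and \eqref{eq:newton} hold. By \eqref{eq:reveal}, $z_i=\Delta_iZ+g_i$ with $g_i=g^\circ_i+O(\Delta/\log n)$, where $g_i^\circ=O(\Delta)$ is deterministic. We have
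\[
\psi_{P^h_i}(z_i,\Delta_iC)-\psi_{P^h_i}(\Delta_iZ,\Delta_iC)=3P^h_i\big(g_i,\Delta_iZ\Delta_iZ^\top-\Delta_iC\big)+O(\Delta^2|\Delta_iZ|+\Delta^3).
\]
After summation, $g_i^\circ$ contributes a martingale of order $\Delta^{3/2}$, and the rest is $O_\P(\Delta/\log n)$. We may thus replace $z_i$ by $\Delta_iZ$ in \eqref{eq:Psi}, with an error $o_\P(\Delta)$. Now \eqref{eq:negl} and Step 3 apply to $Z$ in place of $Z'$. Since $I$ converges to the deterministic matrix $I^\circ$, the central limit theorem for martingale arrays applies to \eqref{eq:lin}. It gives $\Delta^{-1}(\widetilde\vt_n-\vt)\to\Nor(0,(I^\circ)^{-1})$ in law along the sequence. The sequence was arbitrary, and (2) follows.

\subsection{Proof of Theorem~\ref{thm:rates}}

\step{1} We begin with the upper bounds. The rate $\Delta^{1/2+\alpha}$ is attained by $\widehat\vt_n$. In case (1), by compactness, $J(\vt,c)$ is uniformly positive definite for $\vt$ near $\vt_0$ and $c\in\cC$ with spectrum in $[1/M,M]$. Steps 1 to 3 of Section~\ref{sec:proofclt} then show that $\widetilde\vt_n-\vt=O_\P(\Delta)$ uniformly.

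\step{2} In case (1) with $\alpha<1/2$, the lower bound follows from Theorem~\ref{thm:lam}, with $c^\circ$ constant and $\cL(x)=\min(1,|x|)$.

\step{3} Let $\alpha\ge1/2$. Take $c^\circ$ constant, $\gamma=\alpha$ and a small fixed $u\ne0$. We compare the models given by ($*$) for $\kappa_0$ and for $\kappa_u$. Their parameters are $|u|\Delta^{1/2+\alpha}$ apart. By \eqref{eq:diff}, the coefficients of $\widetilde\kappa_u-\kappa_0$ are $O(\Delta^{1/2})$. By Lemma~\ref{lem:ratio}, the $\chi^2$-divergence of the $n$-fold products is bounded. The total variation distance between the two models thus stays away from one, and Le Cam's two-point argument gives the lower bound $\Delta^{1/2+\alpha}$.

\step{4} It remains to treat case (2). Let $c^\circ$ be constant, equal to a matrix $c$ for which $J(\vt_0,c)$ is singular. Take $\gamma=\alpha$ and a small fixed $u\ne0$ in the kernel of $J(\vt_0,c)$. By \eqref{eq:J} and \eqref{eq:Gamma}, $\Gamma^u=0$. We claim that the single polynomial
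\[
\kappa(\lambda,\mu)=\tfrac12\lambda^\top c\lambda'+\tfrac12\big\langle\mu+\tfrac\ve2q(\lambda),\ \mu+\tfrac\ve2q(\lambda')\big\rangle,\qquad\lambda'=\lambda+(K^u)^*\mu,
\]
is admissible both at $0$ and at $u$. It has no linear term, its quadratic part is within $O(|u|)$ of $\frac12\lambda^\top c\lambda+\frac12|\mu|^2$, and its other coefficients are $O(\ve)$. If $\mu=-\frac\ve2q(\lambda)$, the inner product vanishes and
\[
\kappa-\tfrac12\lambda^\top c\lambda=\tfrac12\langle K^uc\lambda,\mu\rangle=-\tfrac\ve4\Gamma^u(\lambda)=0 .
\]
If $\mu=-\frac\ve2q(\lambda')$, it vanishes again and
\[
\kappa-\tfrac12\lambda'^\top c\lambda'=-\tfrac12\langle K^uc\lambda',\mu\rangle=\tfrac\ve4\Gamma^u(\lambda')=0 .
\]
This proves the claim. By ($*$) we obtain two models in $\cV_\alpha(M)$, with parameters $|u|\Delta^{1/2+\alpha}$ apart. Their polynomials $\kappa$ and $\widetilde\kappa$ differ by $O(\Delta^{1/2})$, and we conclude as in Step 3.

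\begin{rk}\label{rk:free}
Suppose instead that $X_t=\Lambda_\vt W_t+\int_0^tb_s\,ds$, where $b$ is any adapted process, bounded in $L^2$, with $\E|b_t-b_s|^2\lesssim|t-s|^{2\alpha}$. Let $\ve=\Delta^\alpha$ and $A=(\Lambda_{\vt_0}-\Lambda_\vt)/(\ve\Delta^{1/2})$, and suppose that $|A|\le1$. Let $\zeta_i$ be independent standard Gaussian vectors in $\R^d$, independent of $W$. Define $z_i$ and $G_i$ from $W$ as in Section~\ref{sec:constr}, and take $b_t=\ve\,\xi_i\,\chi((t-t_{i-1})/\Delta)$. Under $\vt_0$ choose $\xi_i=\zeta_i$. Under $\vt$ choose $\xi_i=2AG_i+(\mathrm{Id}-AA^\top)^{1/2}\zeta_i$. Comparing covariances, $(z_i,\xi_i)$ then has the law of $(z_i,Az_i+\zeta_i)$. The observations have the same law in both models, so no estimator is faster than $\Delta^{1/2+\alpha}$.
\end{rk}

\subsection{Proof of Theorem~\ref{thm:noise}}

Set $\ell=k\Delta\asymp n^{-1/2}$, $w=m\ell\asymp n^{-1/4}$ and $\delta=n^{-3/8}\asymp(w\ell)^{1/2}$. We identify a weight sequence with the corresponding step function of time, and extend the notation $Y(g)$ to other processes.

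\step{1} For the upper bound, we change the measure so that $Z$ is a martingale. By H\"older's inequality, we still have $\|c_t-c_s\|_{L^{4/3}}\lesssim|t-s|^\alpha$. Let $\overline X=\Lambda_\vt Z$, so that $X=X_0+\overline X-\frac12[\overline X]$ with componentwise brackets. By the definition of $f^b$, we have $R_b=\Lambda_\vt Z(f^b)+r_b$, where $r_b=r_b^1+r_b^2+r_b^3$ and
\begin{align*}
r^1_b&=e(f^b)+\tfrac12\sum_j\gamma^b_j\big(2X(g^j)e(g^j)+e(g^j)^2-s(g^j)\big),\\
r^2_b&=\tfrac12\sum_j\gamma^b_j\big(X(g^j)^2-\overline X(g^j)^2\big),\\
r^3_b&=\tfrac12\sum_j\gamma^b_j\big(\overline X(g^j)^2-[\overline X]((g^j)^2)\big).
\end{align*}
The function $f^b$ is supported in the block $[bw,(b+1)w]$. For $jk\le i\le(j+1)k$ we have $(g_i^j)^2+(g_i^{j+1})^2=1$. So the increments of $f^b$ are $O(1/(mk))$, and $f^b$ is within $O(1/m)$ of a sine arch. Consequently $s(f^b)\lesssim\delta^2$, $s(g^j)\lesssim\ell$ and $\|Z(f^b)\|_{L^4}\lesssim w^{1/2}$. Moreover, $A=\sum_bZ(f^b)Z(f^b)^\top$ satisfies $\lambda_{\min}(A)\ge T/(2M)+o_\P(1)$. By Lemma~\ref{lem:pca}, it suffices to bound $\sum_b|r_b|^2$ and $\sum_br_bZ(f^b)^\top$.

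\step{2} Conditionally on the price model, the $r_b^1$ are centred and independent, and the summands over $j$ are centred and $1$-dependent. Hence $\|r^1_b\|_{L^4}\lesssim\delta+m^{1/2}\ell\lesssim\delta$. There are $O(1/w)$ blocks, so orthogonality gives $\|\sum_br_b^1Z(f^b)^\top\|_{L^2}\lesssim\delta$.

Since $|X(g^j)-\overline X(g^j)|\lesssim\ell$, we have $\|r^2_b\|_{L^2}\lesssim m\ell^{3/2}=w\ell^{1/2}$. Hence $\|\sum_br_b^2Z(f^b)^\top\|_{L^1}\lesssim(w\ell)^{1/2}\lesssim\delta$.

Finally $r^3_b=\int\sum_j\gamma^b_jg^j_s\,\overline X_s(g^j)\,d\overline X_s$, where $\overline X_s(g)=\int_0^sg\,d\overline X$. At most two summands are nonzero at each time, so $\|r_b^3\|_{L^4}\lesssim\delta$. Subtract from $r^3_bZ(f^b)^\top$ the bracket of the two stochastic integrals. The results are martingale differences in $b$, and their sum is $O(\delta)$ in $L^2$. Each entry of the sum of the brackets is a sum of $O(1/\ell)$ terms of the form
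\[
\gamma^b_j\int_{(j-1)\ell}^{(j+1)\ell}f^b_s\,g^j_s\,\overline X{}^l_s(g^j)\,(\Lambda_\vt c_s)_{ll'}\,ds .
\]
Replacing $c_s$ by $c_{(j-1)\ell}$ changes such a term by $O(\ell^{3/2+\alpha})$ in $L^1$. After this replacement the terms are $O(\ell^{3/2})$ in $L^2$, and they are martingale differences along even $j$ and along odd $j$. The sum of the brackets is therefore $O_\P(\ell^{1/2+\alpha}+\ell)$. Since also $\E\sum_b|r_b|^2\lesssim\delta^2/w\lesssim\delta$, the upper bound follows.

\step{3} For the lower bound, fix $c^\circ\in\cC_+$ and a small $\eta>0$, and let $|\vt-\vt_0|=\eta\delta$. The constants below do not depend on $\eta$. By \eqref{eq:dec} at $\vt$, we can write
\[
\Lambda_{\vt_0}=\Lambda_\vt B+H_\vt K,\qquad H_{\vt_0}c^\circ=\Lambda_\vt a'+H_\vt c',
\]
where $K:\R^r\to\cC$ is linear, $c'\in\cC$, and $B-\mathrm{Id}$, $K$, $a'$ and $c'-c^\circ$ are $O(\eta\delta)$. Define processes $U$ and $\widetilde U$ starting from zero, block after block, by
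\[
dU_t=B^{-1}c_t^{1/2}dW_t,\qquad c_t=c'+K\frac{d\widetilde U_t}{dt},\qquad\frac{d\widetilde U_t}{dt}=\frac1w\,\chi\Big(\frac tw-b\Big)D_b\ind_{|D_b|\le w^{1/4}}
\]
for $t\in[bw,(b+1)w]$. Here $D_0=0$ and $D_b=U_{bw}-U_{(b-1)w}$.

We have $\sup_t|c_t-c^\circ|\lesssim\delta w^{-3/4}\to0$. The supremum of $|c_t-c^\circ|$ over one block has $L^2$ norm $O(\eta\delta w^{-1/2})=O(\eta w)$, and $\|dc_t/dt\|_{L^2}\lesssim\eta$. So $(a',c)\in\cV_\alpha(M)$ for large $M$ and $n$. The factor is $Z_t=BU_t+a't$, and under $\vt$, with $X_0=0$,
\begin{equation}\label{eq:noiseX}
X_t=\Lambda_{\vt_0}U_t+tH_{\vt_0}c^\circ+H_\vt K(\widetilde U_t-U_t).
\end{equation}
With probability tending to one, no $D_b$ is truncated. On this event $\widetilde U_{(b+1)w}=U_{bw}$, so that $\widetilde U_t-U_t$, restricted to it, is $O(w^{1/2})$ in $L^2$. Conditionally on $U$, the last term of \eqref{eq:noiseX} only shifts the mean of a Gaussian vector. Removing it thus changes the law of $(Y_i)$ in total variation by $O(\eta\delta(nw)^{1/2})+o(1)=O(\eta)+o(1)$.

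\step{4} We must now compare two laws of $(\Lambda_{\vt_0}U_{t_i}+t_iH_{\vt_0}c^\circ+e_i)_i$. In the first, $U$ is the process of Step 3. In the second, it is a Brownian motion with covariance $c^\circ$, which gives the model with parameter $\vt_0$, $a=0$ and $c=c^\circ$. Following an idea of \cite{GJ}, we also reveal the values $U_{j\ell}$, extending the horizon to complete the last cell.

Given the past, the data on $[j\ell,(j+1)\ell]$ reduce to $U_{(j+1)\ell}-U_{j\ell}$ and the variables $\Lambda_{\vt_0}(U_{t_i}-U_{j\ell})+e_i$. The volatility on this cell is determined by the revealed values. These data are therefore conditionally centred Gaussian in both models. Let $S'$ and $S$ be the covariances of their noiseless parts in the first and second model, and let $\Sigma\ge S$ be the full covariance in the second. Then $-\rho_jS\le S'-S\le\rho_jS$, where $\rho_j$ is the largest relative difference between the spot covariances of $U$ on the cell. By Step 3, $\rho_j\to0$ uniformly and $\E\rho_j^2\lesssim\eta^2w^2$. The conditional Kullback--Leibler divergence is at most a constant times
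\[
\big|\Sigma^{-1/2}(S'-S)\Sigma^{-1/2}\big|^2\le\rho_j^2\,\tr(\Sigma^{-1}S).
\]
Subtracting the linear interpolation of $U$ is an invertible change of coordinates. It separates the increment of $U$ from an independent noisy Brownian bridge, and shows that $\tr(\Sigma^{-1}S)\le r+O(k\ell/\tau^2)=O(1)$. By the chain rule, the total divergence is $O(\eta^2w^2/\ell)=O(\eta^2)$.

By Pinsker's inequality and Step 3, the two laws of $(Y_i)$ are within $O(\eta)+o(1)$ in total variation. Their parameters are $\eta\delta$ apart. Choosing $\eta$ small completes the proof.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ratio}}

Write $\ed_\kappa=\varphi_\kappa(1+R_\kappa)$. The polynomials $\log\varphi_\kappa$ and $R_\kappa$ have bounded degrees, and their coefficients are smooth functions of those of $\kappa$. The segments from $\kappa$ to $\kappa'$ and from $\kappa$ to $\kappa_{\le2}$ consist of tame polynomials. Along them, $R_\kappa\to0$ uniformly on the ball. Hence the first two derivatives of $\log\ed_\kappa(x)$ with respect to the coefficients of $\kappa$ are bounded there by $(\log n)^\beta$, for some constant $\beta$.

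At the point $\kappa_{\le2}$, the derivative of $\widehat\ed_\kappa$ in the direction $D$ is $De^{\kappa_{\le2}}$, because $j_0\ge2$. The derivative of $\log\ed_\kappa$ at that point is therefore $D(-\nabla)\varphi_\kappa/\varphi_\kappa$. By Taylor's formula,
\[
\log\frac{\ed_{\kappa'}}{\ed_\kappa}=\frac{D(-\nabla)\varphi_\kappa}{\varphi_\kappa}+O\big(\Delta^{1/2}(\ve+\Delta^{1/2})(\log n)^\beta\big)
\]
on the ball. We exponentiate, noting that the normalising constants are $1+O(n^{-2})$. The leading term is a polynomial with coefficients $O(\Delta^{1/2})$ and $Q_\kappa$ has bounded moments, which gives the bound on the $\chi^2$-divergence.

\subsection{Proof of Lemma~\ref{lem:real}}

\step{1} Set
\[
f(\lambda,\nu)=\kappa\big(\lambda,\nu-\tfrac\ve2q(\lambda)\big)-\tfrac12\lambda^\top c\lambda,\qquad\kappa^-=\tfrac12\lambda^\top c'\lambda+f .
\]
Since $\kappa$ has no linear term, $f_{\le2}=\kappa_{\le2}-\frac12\lambda^\top c\lambda$ is a quadratic form close to $\frac12|\nu|^2$, and $f_{>2}$ has coefficients $O(\ve)$. So $\kappa^-$ is tame. By hypothesis $f(\lambda,0)=0$, and the same then holds for each homogeneous part of $f$. It follows that $g=\ed_{\kappa^-}$ satisfies $\widehat g(\lambda,0)=\exp(\frac12\lambda^\top c'\lambda)$. The first marginal of $g$ is thus exactly $\Nor(0,c')$.

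Draw $(G',\xi)$ from $Q_{\kappa^-}$. Then $|\xi|\le\log n$ and $\E|\xi|^2\lesssim1$. The law of $G'$ is within $O(n^{-2})$ of $\Nor(0,c')$ in total variation. By maximal coupling, there is $G\sim\Nor(0,c')$ with $\P(G\ne G')=O(n^{-2})$. The law of $(G,\xi)$ is within $O(n^{-2})$ of $g$.

\step{2} Let $\phi_v$ be the density of $\Nor(0,v)$. Up to $O(n^{-2})$ in total variation, $(z,\xi)$ has density
\[
\ind_{|\xi|\le\log n}\,\big(g(\cdot,\xi)*\phi_{c''+\ve\xi}\big)(z).
\]
For $|\xi|\le\log n$, the heat equation and Taylor's formula give
\[
\Big\|\phi_{c''+\ve\xi}-\sum_{j<j_0}\frac1{j!}\big\langle\tfrac\ve2\xi,\nabla^2\big\rangle^j\phi_{c''}\Big\|_{L^1}\lesssim(\ve|\xi|)^{j_0}.
\]
We insert this expansion and remove the indicator, at a total cost of $O(\ve^{j_0}+n^{-2})$. The resulting function has Laplace transform
\begin{equation}\label{eq:lap}
e^{\lambda^\top c''\lambda/2}\sum_{j<j_0}\frac1{j!}\big\langle\tfrac\ve2q(\lambda),\nabla_\mu\big\rangle^j\,\widehat g(\lambda,\mu).
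\end{equation}

\step{3} To compare \eqref{eq:lap} with $\widehat\ed_\kappa$, we introduce a scalar $t$. Let $F_t$ be the expression \eqref{eq:lap} with the displayed $q$ replaced by $tq$, and with $f_{>2}$ replaced by $tf_{>2}$ in the definition of $\widehat g$. Set
\[
\kappa^t(\lambda,\mu)=\tfrac12\lambda^\top c\lambda+(f_{\le2}+tf_{>2})\big(\lambda,\mu+\tfrac{t\ve}2q(\lambda)\big).
\]
Then $\kappa^1=\kappa$, $\kappa^t_{\le2}=\kappa_{\le2}$ and $\kappa^0_{>2}=0$. Both $F_t$ and $\widehat\ed_{\kappa^t}$ equal $e^{\kappa_{\le2}}$ times a polynomial of bounded degree in $(t,\lambda,\mu)$, in which the coefficients of $t^j$ are $O(\ve^j)$. For fixed $n$, $\lambda$ and $\mu$, both equal $e^{\kappa^t}+O(t^{j_0})$ as $t\to0$. Their coefficients of $t^j$ thus agree for $j<j_0$.

Consequently $F_1-\widehat\ed_\kappa=De^{\kappa_{\le2}}$, where $D$ is a polynomial of bounded degree with coefficients $O(\ve^{j_0})$. This is the Laplace transform of $D(-\nabla)\varphi_\kappa$, whose $L^1$ norm is $O(\ve^{j_0})=o(1/n)$. The lemma follows.

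\end{document}
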